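\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{cond}[thm]{Condition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\ouralgo}{\textsc{Filter-RMAB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tP}{\tilde P}
\newcommand{\tO}{\tilde O}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Optimal Regret with Fairness in Every Round\\ for Online Restless Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a restless multi-armed bandit (RMAB), $N$ arms evolve as controlled Markov chains and at most $K$ of them are pulled per round. When the dynamics are unknown, existing fair algorithms either give no reward guarantee, or compete with an index policy and violate fairness while they learn. We give an algorithm that competes with the true optimal fair policy and is fair from the first round. It meets any requirement on the distribution of the pulls, including prescribed exposures, up to total variation distance $\delta$. Its regret over $T\ge N/K$ rounds is $\tO(\sqrt{NKT})$, with polylogarithmic dependence on $1/\delta$. This rate cannot be improved even when no fairness is required. For max-min and other welfare objectives the error is $\tO(1/\sqrt T)$, with polylogarithmic dependence on $N$. We assume only that each arm satisfies a synchronization condition, and we use an offline planner as a black box. For non-degenerate transitions and $K=O(\log N)$ we also give a fully polynomial approximation scheme for planning with exposure constraints, so the learner runs in polynomial time. The main tool is a rejection sampler that turns an unknown arm into a known arm with rare erasures.
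\end{abstract}

\section{Introduction}
\emph{Bandit problems} describe a decision-maker who must spend a limited budget while still learning what that budget achieves. In a \emph{restless multi-armed bandit} (RMAB)~\cite{whittle}, each of $N$ arms is a small Markov decision process (MDP) that keeps evolving whether or not it is pulled. At most $K$ arms can be pulled in a round. The budget ties the arms into one MDP with exponentially many states.

A leading application is public health, where an arm is a patient and a pull is a call from a health worker~\cite{herlihy,killian}. Such a programme has two aims. It should call patients at the moments when a call helps, and it should give each patient a guaranteed share of the calls. It usually has to pursue both without knowing how the patients behave.

Sood, Jain and Gujar~\cite{sood} brought fairness of exposure to this online setting. Their algorithm learns pull probabilities proportional to merit and draws arms without regard to their current states. They bound its fairness regret for $K=1$, leave multiple pulls open, and do not analyse reward. Wang, Xiong and Li~\cite{wxl} do use the states. However, they compete with an index policy, and their bound on the fairness violation of each arm grows like $\sqrt{NT}$. This leaves the basic question open. \emph{Can a learner earn as much as the best fair policy, at a cost polynomial in $N$, and be fair while it learns?}

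The difficulty is that once a policy reads the states, its exposures depend on the unknown dynamics. An estimation error in one arm changes that arm's demand for pulls, and the budget passes the change on to all other arms. The optimal policy has no known structure that would limit this effect. One also cannot keep a safety margin when exposures are prescribed by equalities.

We remove the dependence on the unknown dynamics. The learner runs its policy on a virtual system that follows an estimated model. Real transitions reach the virtual system through a filter, which performs rejection sampling against the empirical distribution \emph{including the current sample}. By exchangeability, the outputs of this filter have a known law, whatever the true transition probabilities are. The virtual system therefore behaves as planned, and errors do not spread between arms. Rejections are rare, so each virtual arm agrees with its real arm most of the time.

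Our contributions are as follows. Here $S$ is the number of states per arm, $\tau$ is the synchronization time of a single arm, and $\tO$ hides powers of $\log(NS\tau T/\delta)$.
\begin{itemize}
\item For every $K$ and every requirement on the law of the pulls, our algorithm \ouralgo\ meets the requirement in every episode, up to total variation distance $\delta$ for the whole run. In particular, prescribed exposures hold to within $\delta$ in every round (Theorem~\ref{thm:fair}).
\item Its regret against the best fair policy is $\tO(\tau^2S\sqrt{NKT}+\tau^4S^2N)$, plus the error of the offline planner it calls (Theorem~\ref{thm:regret}). The dependence on $N$, $K$ and $T$ is minimax optimal (Proposition~\ref{prop:lower}).
\item For max-min and other concave welfare objectives, the error is $\tO(\tau^2S/\sqrt T)$. The time needed to learn thus grows only polylogarithmically with the population (Theorem~\ref{thm:welfare}).
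\item Under the non-degeneracy assumption of~\cite{sood}, planning with exposure constraints can be done to accuracy $\zeta$ in time $2^{O(K)}\mathrm{poly}(N/\zeta)$ (Theorem~\ref{thm:plan}). For $K=O(\log NT)$, the optimal regret is then attained in polynomial time.
\item When the exposures are defined by unknown merits, as in~\cite{sood}, we obtain sublinear fairness regret and reward regret together, with multiple pulls (Corollary~\ref{cor:merit}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:method} describes the algorithm, and Section~\ref{sec:theory} contains the results and their proofs. We report no experiments.

\section{Related Work}\label{sec:related}
\subsection{Restless Bandits}
Planning in RMABs is PSPACE-hard in general~\cite{pt}. Efficient policies are known that become optimal as $N\to\infty$~\cite{ww,hong,zhw}, or that achieve a constant factor on structured classes~\cite{gms}. Theorem~\ref{thm:plan} gives arbitrary accuracy at every $N$, for non-degenerate arms and small budgets.

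Most learning guarantees refer to an index policy or a relaxation~\cite{ucw,am}. When all arms earn reward, Akbarzadeh and Mahajan~\cite{am} obtain Bayesian regret $\tO(N^2\sqrt T)$ or $\tO(N^{1.5}\sqrt T)$ against the Whittle policy, under assumptions on the joint system. Ortner et al.~\cite{ortner} compete with the optimal policy in a model with hidden states, with a bound exponential in $N$. Khun~\cite{khun} studies how learning scales with the number of arms.

Two works are closest to ours on the statistical side. Xu and Tewari~\cite{xt} treat unconstrained factored MDPs. Their sharpest bound scales with a sum of one span per arm, which gives order $N\sqrt T$ here even for $K=1$, and it needs an oracle stronger than a planner. Wu et al.~\cite{wu} treat weakly coupled MDPs with a simulator, under a mixing assumption different from ours. With $n$ samples per state-action pair of each arm, their efficient policy has gap $\tO(N/\sqrt n)+O(1/\sqrt N)$ per arm. Neither work handles fairness.

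The idea of acting on the advice of a virtual system, and the notion of synchronization, come from Hong et al.~\cite{hong}. Their setting has known dynamics. Our contribution is a coupling that preserves the law of the virtual system when the real dynamics are unknown and differ from the model.

\subsection{Fairness in MAB and Constrained Learning}
In stochastic multi-armed bandits, fairness has been expressed through minimum pull rates~\cite{patil} and through exposure proportional to merit~\cite{wbsj}. There the learner sets the exposures directly. For constrained MDPs with average reward, one can bound regret and violation together~\cite{cjl,ybl}, but tabular bounds scale with the joint state space. Methods with zero violation, such as~\cite{liu}, rely on a strictly feasible policy, which equality constraints do not admit.

The backward exchangeability argument behind our filter is the one that proves the independence of sequential ranks~\cite{renyi} and of online conformal $p$-values~\cite{vovk}. Ranks have also been used to obtain exact demographic parity in regression~\cite{cs}. We know of no earlier use of this argument to control an unknown Markov system.

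\subsection{Fairness in RMAB}
Proposed requirements include bounds on pull probabilities~\cite{herlihy}, time windows~\cite{lv}, long-run pull fractions~\cite{wxl}, merit-based exposure~\cite{sood}, and equitable outcomes~\cite{killian}. Once their parameters are fixed, the first four restrict the law of the pulls. The last is a welfare objective. We treat both kinds. To our knowledge, no earlier online RMAB algorithm has fairness guarantees together with regret against the optimal fair policy that is sublinear in $T$ and polynomial in $N$.

\section{Preliminaries}\label{sec:prelim}
The arms share a state space $\cS$ of size $S\ge2$ and the actions $\{0,1\}$, where $1$ is a pull. Arm $i$ has an unknown kernel $P_i^*$ and a known reward $r_i:\cS\times\{0,1\}\to[0,1]$. In round $t=1,\dots,T$ the learner sees the states $X(t)\in\cS^N$ and chooses $a(t)\in\{0,1\}^N$ with at most $K$ ones. The arms then move independently. The initial states are arbitrary and the arms are never reset. Note that $T$ counts rounds, whereas in~\cite{sood} it counts episodes.

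We write $P(s,a)$ for a row of a kernel, $P(s,a)h$ for the mean of $h$ under that row, and $|Q|$ for the total mass of a vector $Q$. Inequalities and square roots of vectors are taken entrywise.

\begin{defn}
A process $(Y(t),a(t))_{t\ge1}$ with at most $K$ pulls per round \emph{obeys} a model $P=(P_1,\dots,P_N)$ if, given its history up to and including $a(t)$, the states $Y_i(t+1)$ are independent with laws $P_i(Y_i(t),a_i(t))$. A \emph{plan} for $P$ is the law of a stationary process that obeys $P$. Its \emph{schedule} is $(a(t))_{t\ge1}$, its \emph{exposures} are $q_i=\E\,a_i(1)$, and its \emph{arm values} are $u_i=\E\,r_i(Y_i(1),a_i(1))$. Its \emph{value} is $\sum_iu_i$.
\end{defn}

A plan may be randomized and may depend on the whole history. Any process that obeys $P$ yields a plan by \emph{time averaging}: average the laws of its first $m$ time shifts and take a limit point as $m\to\infty$. The limit is stationary. It obeys $P$, because obeying $P$ is a set of linear equations in the finite-dimensional marginals.

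\subsection{Fair plans and regret}
A \emph{fairness requirement} is any nonempty set $\cF$ of laws of stationary schedules with at most $K$ pulls per round. A plan is \emph{fair} if the law of its schedule lies in $\cF$. Every model has a fair plan: play a schedule from $\cF$ without looking at the states, and average over time.

The main example is an \emph{exposure requirement}. It asks for exactly $K$ pulls per round and for $\underline p_i\le q_i\le\overline p_i$, where $\underline p_i=\overline p_i$ is allowed. The set $\cF$ can also express time windows or quotas for groups.

Let $J^*$ be the supremum of the values of fair plans for $P^*$. We define
\[
\Reg(T)=TJ^*-\E\sum_{t=1}^T\sum_{i=1}^N r_i(X_i(t),a_i(t)).
\]
For an exposure requirement, time averaging shows that $J^*$ is at least the long-run reward of every policy that meets the requirement in the long run. This includes policies that know $P^*$ and see all states.

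Call a kernel \emph{$\tau$-synchronizing}, for an integer $\tau\ge1$, if it has the following property. Start two copies of the arm in any two states. Give both the same actions, chosen by any randomized rule that sees only the history of the first copy, and let them move independently. Then, with probability at least $1/2$, they are in the same state at some time within $\tau$ steps.

\begin{cond}\label{cond:sync}
The learner knows $\tau$ and a set $\cM$ of $\tau$-synchronizing kernels that contains every $P_i^*$. It may be the set of all such kernels.
\end{cond}

Following~\cite{sood}, call a kernel \emph{$\epsilon$-non-degenerate} if all its entries are at least $\epsilon$. Such a kernel is $\lceil1/\epsilon\rceil$-synchronizing. Zero entries are also allowed. For example, if the matrices of both actions are irreducible with positive diagonals, the second copy can reach any state under any $2S$ actions, so $\tau$ is finite.

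Restarting every $\tau$ steps shows that the copies fail to meet within $k\tau$ steps with probability at most $2^{-k}$. Let them move together once they meet. It follows that, under any fixed sequence of $t$ actions, the laws $\nu_t,\nu_t'$ reached from two initial states satisfy
\begin{equation}\label{eq:forget}
\mathrm{TV}(\nu_t,\nu'_t)\le2^{-\lfloor t/\tau\rfloor}.
\end{equation}
Throughout, Condition~\ref{cond:sync} is in force, $\delta\in(0,1)$ is fixed, and
\[
\ell=\lceil4\log_2(2NS\tau T/\delta)\rceil,\qquad R=\tau\ell,\qquad \Gamma=128S^2\ell^3.
\]
Thus $R\ge8$ and $\tau T2^{-\ell}\le1$. The learner divides time into episodes of $H\ge R^2$ rounds.

\section{Methodology}\label{sec:method}
\subsection{Defining the gain of a pull}
All $N$ arms earn reward in each round, but the learner acts on only $K$ of them. We separate the effect of its actions by potential-based shaping~\cite{ng}. This is used in the analysis and in planning.

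By \eqref{eq:forget}, arm $i$ has a unique stationary law when it is never pulled. Let $\rho_i$ be its mean reward under that law. For the arm that is never pulled, put
\[
h_i(s)=\sum_{t\ge1}\bigl(\E[r_i(X_i(t),0)\mid X_i(1)=s]-\rho_i\bigr).
\]
By \eqref{eq:forget} the sum converges and $\max h_i-\min h_i\le2\tau$. The \emph{gain} of a pull in state $s$ is
\[
w_i(s)=r_i(s,1)-r_i(s,0)+\bigl(P_i^*(s,1)-P_i^*(s,0)\bigr)h_i .
\]
Then $|w_i|\le3\tau$, and for all $s$ and $a$,
\begin{equation}\label{eq:shape}
r_i(s,a)+P_i^*(s,a)h_i-h_i(s)=\rho_i+a\,w_i(s).
\end{equation}
Hence every plan for $P^*$ has $u_i=\rho_i+\E[a_iw_i(Y_i)]$. By telescoping, every learner satisfies
\begin{equation}\label{eq:tele}
\E\sum_{t=1}^Tr_i(X_i(t),a_i(t))\ge T\rho_i+\E\sum_{t=1}^Ta_i(t)w_i(X_i(t))-2\tau .
\end{equation}

\subsection{Online RMAB: filtering the observations}
For each triple $(i,s,a)$ the learner collects observed next states in \emph{batches}, one of which is open at any time. Let $n=n_i(s,a)$ be the size of the last closed batch and $\hat P$ its empirical law. Initially $n=0$. The open batch is closed at the end of the first episode in which its size exceeds $2n$. Sizes more than double, so each triple has at most $\ell$ batches.

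A kernel $P$ is \emph{plausible} for arm $i$ if $|\sqrt{P(s,a)}-\sqrt{\hat P}|\le\sqrt{\ell/n}$ for every $(s,a)$ with $n\ge1$. For the $j$th sample of the open batch, define the \emph{envelope}
\[
Q_j=\Bigl(\max\Bigl\{0,\ \sqrt{\hat P}-\sqrt{\ell/n}-\sqrt{\ell/j}\Bigr\}\Bigr)^2,
\]
with $Q_j=0$ if $n=0$. All envelopes of a batch are fixed when it opens. Every plausible $P$ satisfies $Q_j\le P(s,a)$, and
\begin{equation}\label{eq:width}
\sqrt{P(s,a)}-\sqrt{Q_j}\le2\sqrt{\ell/n}+\sqrt{\ell/j}\le4\sqrt{\ell/j}\qquad\text{if }j\le2n .
\end{equation}

Let $\xi_j$ be the $j$th sample of the open batch, and let $F_j$ be the empirical law of $\xi_1,\dots,\xi_j$. The \emph{filter} outputs
\[
Z_j=\begin{cases}\xi_j&\text{with probability }\min\{1,\,Q_j(\xi_j)/F_j(\xi_j)\},\\ \bot&\text{otherwise.}\end{cases}
\]
A rejected sample carries information about the open batch and must not influence later decisions. After a rejection, the learner therefore ignores the arm for $R$ rounds, which is long enough for the arm to forget its state. We call the arm \emph{hidden} in those rounds and \emph{visible} in all others.

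Finally, we measure the uncertainty about a row by
\[
\beta_i(s,a)=4\sqrt{S\ell/n_i(s,a)},\qquad \kappa_i(s,a)=\min\{1,\,H\beta_i(s,a)^2\},
\]
with $\beta_i=\infty$ if $n_i=0$. The algorithm is optimistic in the sense of~\cite{joa}. Its bonus is proportional to $\kappa_i$ and so decays like $1/n$. The usual decay $1/\sqrt n$ would give a total bonus of order $N\sqrt T$ on the arms that are not pulled.

\subsection{\ouralgo}
A \emph{$\Delta$-planner} takes a model in $\cM^N$ and bounded reward functions. It returns a fair plan whose value is within $\Delta$ of the supremum over fair plans. We take it to be deterministic. For an exposure requirement, the linear program over joint occupancy measures is a $0$-planner of exponential size. Section~\ref{sec:plan} gives a faster one.

\begin{algorithm}[ht]
\caption{\ouralgo}\label{algo}
\KwData{$T$, $H$, $\delta$, $\tau$, the set $\cM$, a planner}
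\For{each episode}{
 Choose, by a fixed rule, a plausible $\tP_i\in\cM$ for every arm $i$\;
 Get a plan for the model $\tP$ and the rewards $r_i+8\tau R\,\kappa_i$\;
 Draw the virtual state $Y$ afresh from the initial law of the plan\;
 \For{each round $t$ of the episode}{
  Draw $a(t)$ from the plan, given the virtual history of this episode\;
  Apply $a(t)$ to the real arms\;
  \For{$i=1$ to $N$}{
   \If{arm $i$ is visible}{
     Pass $X_i(t+1)$ to the filter of $(i,X_i(t),a_i(t))$, with envelope $Q$ and output $Z$\;
     If $Z=\bot$, hide arm $i$ in rounds $t+1,\dots,t+R$\;}
   \eIf{arm $i$ is visible in round $t$ and $X_i(t)=Y_i(t)$}{
     If $Z\ne\bot$, set $Y_i(t+1)=Z$; otherwise draw $Y_i(t+1)$ proportionally to $\tP_i(Y_i(t),a_i(t))-Q$\;}{
     Draw $Y_i(t+1)$ independently from $\tP_i(Y_i(t),a_i(t))$\;}
  }}
 Close every open batch whose size exceeds $2n$\;}
\end{algorithm}

Algorithm~\ref{algo} gives the full procedure. If some arm has no plausible kernel in $\cM$, the learner hides all arms for good and keeps simulating its last plan. We will see that this has probability at most $\delta$.

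\section{Theoretical Results}\label{sec:theory}
\subsection{Fairness}
We first show that the outputs of the filter have a law that does not depend on the law of its inputs. Put $Q_j(\bot)=1-|Q_j|$.

\begin{lem}\label{lem:filter}
Let $\xi_1,\dots,\xi_T$ be i.i.d.\ with any law on $\cS$, and let $Q_1,\dots,Q_T$ be fixed nonnegative vectors on $\cS$ of mass at most one. If $Q_j\le F_j$, let $Z_j$ be the output of the filter. Otherwise draw $Z_j\in\cS\cup\{\bot\}$ from $Q_j$ with a fresh coin. Then $Z_1,\dots,Z_T$ are independent and $Z_j$ has law $Q_j$.
\end{lem}
\begin{proof}
Condition on $F_j$, on $\xi_{j+1},\dots,\xi_T$, and on the coins with index above $j$. These determine $F_{j+1},\dots,F_T$, and hence $Z_{j+1},\dots,Z_T$. They also determine whether $Q_j\le F_j$. By exchangeability of $\xi_1,\dots,\xi_j$, the conditional law of $\xi_j$ is $F_j$. So if $Q_j\le F_j$, the output is $s$ with probability $F_j(s)\cdot Q_j(s)/F_j(s)=Q_j(s)$. In the other case the output has law $Q_j$ by definition. Thus $Z_j$ has law $Q_j$ given $Z_{j+1},\dots,Z_T$, for every $j$.
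\end{proof}

The \emph{public history} of a run consists of the virtual states, the actions, the states of visible arms, the filter outputs, and the estimates $\hat P$ of closed batches. It determines all models, plans and envelopes. We analyse the algorithm through a modified run, which the learner does not need to implement.

\begin{defn}
The \emph{ideal run} differs from the real run in three ways.
\begin{enumerate}
\item[(a)] When a filter outputs $\bot$, the next state of the real arm is set to a fixed state $s_0$. The sample still enters the batch.
\item[(b)] When $Q_j\not\le F_j$, the output is drawn as in Lemma~\ref{lem:filter}. An output other than $\bot$ becomes the next state of the real arm.
\item[(c)] If the estimate of a closing batch would make the true row implausible, it is replaced by the true row.
\end{enumerate}
\end{defn}
In the ideal run every $P_i^*$ is always plausible. The next proposition shows that the two runs are almost indistinguishable, and that Lemma~\ref{lem:filter} survives the adaptive use of the filters.

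\begin{prop}\label{prop:ideal}
\emph{(i)} The public histories of the real and ideal runs are within total variation distance $\delta/(\tau T)$.

\emph{(ii)} In the ideal run, given the public history up to and including $a(t)$, the filter outputs of round $t$ are independent, and each has the law of its envelope.
\end{prop}
\begin{proof}
For each triple $(i,s,a)$ and each batch index $k\le T$, draw a \emph{stack} in advance. It consists of $T$ independent samples from $P_i^*(s,a)$ and the coins of the filter. A visible arm takes its next state from the first unread entry of the relevant stack. All other draws are fresh. This does not change the law of either run, because each entry is read once and is not examined beforehand.

(i) Let $\mathcal E$ be the event that $|\sqrt{F_j}-\sqrt{P_i^*(s,a)}|\le\sqrt{\ell/j}$ for every stack and every $j$. We use the Chernoff bound and the inequality $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$ for the Bernoulli relative entropy. They show that each coordinate fails with probability at most $2e^{-\ell}$. So $\Pr(\mathcal E^c)\le4NS^2T^2e^{-\ell}$.

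On $\mathcal E$ the true kernels are always plausible. Also
$\sqrt{F_j}\ge\sqrt{\hat P}-\sqrt{\ell/n}-\sqrt{\ell/j}$ whenever $n\ge1$, so $F_j\ge Q_j$. Hence on $\mathcal E$ the ideal run coincides with the run that has only change (a).

Now compare that run with the real one, using the same stacks. While an arm is hidden, nothing else depends on its moves. We may therefore draw its state only when it becomes visible again, by applying the $R$ actions it received. The starting point is the rejected sample in one run and $s_0$ in the other. By \eqref{eq:forget}, the two draws can be made to agree except with probability $2^{-\ell}$. There are at most $NT$ such draws. The total distance is thus at most $5NS^2T^22^{-\ell}\le\delta/(\tau T)$.

(ii) In the ideal run, a stack affects the process only through its filter outputs and, once its batch closes, through its estimate. Fix a possible public history up to $a(t)$. It fixes the envelopes of every batch opened so far. The stacks are independent, so the probability of this history is a product of a factor for the fresh draws and one factor per stack. The factor of a stack is the probability that, with these fixed envelopes, it produces what the history records about it.

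For an open batch the history records only the outputs $z_1,\dots,z_j$. By Lemma~\ref{lem:filter}, its factor is $\prod_{m\le j}Q_m(z_m)$. Recording one more output $z$ multiplies this by $Q_{j+1}(z)$ and changes no other factor. Different arms use different stacks, which proves the claim.
\end{proof}

\begin{thm}\label{thm:fair}
In the ideal run, given the public history before an episode, the virtual process $(Y,a)$ in that episode has exactly the law of the first $H$ rounds of the chosen plan. In particular, its schedule follows a law in $\cF$. The schedule of the whole real run is within total variation distance $\delta$ of the ideal one. For an exposure requirement, \ouralgo\ therefore satisfies
\[
\underline p_i-\delta\le\Pr(a_i(t)=1)\le\overline p_i+\delta\qquad\text{for every arm $i$ and every round $t$.}
\]
\end{thm}
\begin{proof}
Condition on the public history up to $a(t)$ in the ideal run, and write $\tP$ for the row $\tP_i(Y_i(t),a_i(t))$. Suppose arm $i$ is visible and $X_i(t)=Y_i(t)$. By Proposition~\ref{prop:ideal}(ii), the law of $Y_i(t+1)$ is
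\[
Q+(1-|Q|)\frac{\tP-Q}{1-|Q|}=\tP .
\]
In all other cases $Y_i(t+1)$ has this law by construction. The arms are conditionally independent, and the initial state and the actions are drawn from the plan. This proves the first claim. The others follow from Proposition~\ref{prop:ideal}(i) and the stationarity of plans.
\end{proof}

\subsection{Regret}
We must show that real arms stay close to virtual ones, and that the bonuses make the planner optimistic. One coupling lemma serves both purposes.

Let $(U(t),a(t))$ be generated by a plan for a model $P$, as part of a larger process. We call it a \emph{leader} if, given the entire past, each $a(t)$ and $U(t+1)$ has the law that the plan prescribes from the history of $(U,a)$. The \emph{past} of round $t$ includes $a(t)$.

Let $V(t)\in\cS$, and let $0\le Q\le P_i(V(t),a_i(t))$ be determined by the past. We say that $V$ \emph{follows} arm $i$ in round $t$ with envelope $Q$ if the following hold, given the past.
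\begin{itemize}
\item With probability $Q(s')$ it \emph{steps} to $V(t+1)=s'$. With probability $1-|Q|$ it \emph{slips}, and then $V(t+1)$ is unrestricted.
\item If $V(t)=U_i(t)$, a step to $s'$ implies $U_i(t+1)=s'$. Otherwise the outcome is independent of $U_i(t+1)$.
\item The outcome and $U_i(t+1)$ are jointly independent of the other coordinates of $U(t+1)$.
\end{itemize}
Within an episode of the ideal run, take the past to be the public history. The proof of Theorem~\ref{thm:fair} shows that $(Y,a)$ is then a leader for $\tP$. Each visible real arm follows its virtual arm, and the slips are the rejections.

\begin{lem}\label{lem:follow}
\emph{(i)} Let $P_i$ be $\tau$-synchronizing. The probability that $V$ follows without slipping in rounds $t-R,\dots,t-1$ and yet $V(t)\ne U_i(t)$ is at most $2^{-\ell}$.

\emph{(ii)} Suppose $V$ follows in round $t$ and $\sqrt{P_i(V(t),a_i(t))}-\sqrt Q\le\eta$. For every bounded nonnegative function $G$ of the trajectory of the leader,
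\[
\E[\one\{\text{slip in round }t\}\,G\mid\text{past}]\le2\eta\sqrt{S\,\E[G^2\mid\text{past}]}.
\]
\end{lem}
\begin{proof}
(i) Without slips, $V$ and $U_i$ stay together once they meet. So they must differ at all the times $t-R,\dots,t$. Since $Q\le P_i(V,a_i)$, each such path of $(U,a,V)$ is at most as likely as it would be if $V$ moved independently with kernel $P_i$. In that comparison system, the actions of arm $i$ come from a randomized rule that sees $U_i$, simulates the other arms, and never sees $V$. The copies then fail to meet in $R=\tau\ell$ steps with probability at most $2^{-\ell}$.

(ii) Write $p=P_i(V(t),a_i(t))$. Then $p-Q\le2\eta\sqrt p$, so $\sum_{s':p(s')>0}(p(s')-Q(s'))^2/p(s')\le4S\eta^2$. Let $\sigma$ be the probability of a slip given the past and $U(t+1)$.

If $V(t)=U_i(t)$, then $\sigma=1-Q(s')/p(s')$ at $s'=U_i(t+1)$. Hence $\E[\sigma^2\mid\text{past}]\le4S\eta^2$. Otherwise $\sigma=|p-Q|\le2\eta\sqrt S$, which gives the same bound.

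Given the past and $U(t+1)$, the future of the leader is independent of the slip. So the left side equals $\E[\sigma G\mid\text{past}]$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

For the next two lemmas, fix the start of an episode of the ideal run. Both $\tP_i$ and $P_i^*$ are plausible, so on each row
\begin{equation}\label{eq:close}
\bigl|\sqrt{\tP_i}-\sqrt{P_i^*}\bigr|\le\beta_i/(2\sqrt S),\qquad \mathrm{TV}(\tP_i,P_i^*)\le\beta_i .
\end{equation}
The first lemma says that small model errors shift the value of an arm by a constant, except near its pulls. This is what lets the regret scale with $\sqrt{NK}$ in place of $N$.

\begin{lem}\label{lem:base}
There is a number $d_i$ with $|d_i-\rho_i|\le2\tau/H$ such that every plan $(Y,a)$ for $\tP$ satisfies
\[
\bigl|\E\,r_i(Y_i,a_i)-d_i-\E[a_iw_i(Y_i)]\bigr|\le2\tau\,\E\,\kappa_i(Y_i,a_i)+\frac{8\tau Rq_i}{H}+4\tau2^{-\ell}.
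\]
\end{lem}
\begin{proof}
Drop the index $i$ and put $\varphi(s,a)=(\tP(s,a)-P^*(s,a))h$. Stationarity gives $\E\,h(Y)=\E\,\tP(Y,a)h$. So \eqref{eq:shape} yields
\[
\E\,r(Y,a)=\rho+\E[a\,w(Y)]+\E\,\varphi(Y,a).
\]
By \eqref{eq:close}, $|\varphi|\le2\tau\min\{1,\beta\}$. Let $\varphi_1=\varphi\,\one\{\beta\le1/H\}$. Then $|\varphi_1|\le2\tau/H$ and $|\varphi-\varphi_1|\le2\tau\kappa$. Let $\nu$ be the stationary law of $\tP$ without pulls, and set $d=\rho+\sum_s\nu(s)\varphi_1(s,0)$.

Start a copy of the virtual arm at $Y(1)$, never pull it, and let it share the moves of $Y$ until the first pull. By \eqref{eq:forget}, its law in round $R+1$ is within $2^{-\ell}$ of $\nu$. A pull occurs in rounds $1,\dots,R+1$ with probability at most $(R+1)q$. Hence the law of $(Y,a)$ is within $2Rq+2^{-\ell}$ of the law of $(s,0)$ with $s\sim\nu$. It follows that
$|\E\,\varphi_1(Y,a)-(d-\rho)|\le(4\tau/H)(2Rq+2^{-\ell})$.
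\end{proof}

For a plan for $\tP$, let $\tilde u_i=\E[(r_i+8\tau R\kappa_i)(Y_i,a_i)]$ denote the arm values that the planner sees. The second lemma shows that every plan for the true model has an optimistic counterpart that is equally fair.

\begin{lem}\label{lem:opt}
Take any plan for $P^*$, with arm values $u_i$ and exposures $q_i$. There is a plan for $\tP$ whose schedule has the same law and which satisfies, for all $i$,
\[
\tilde u_i-d_i\ge u_i-\rho_i-\frac{14\tau Rq_i}{H}-10\tau2^{-\ell}.
\]
\end{lem}
\begin{proof}
Let the given plan $(U,a)$ be the leader, and set $Y(1)=U(1)$. Independently across arms, let $Y_i$ follow $U_i$ with envelope $Q=\min\{P_i^*,\tP_i\}$, evaluated at $(Y_i(t),a_i(t))$. On a slip, $Y_i$ moves proportionally to $\tP_i-Q$. If the two were together, $U_i$ then moves proportionally to $P_i^*-Q$. This leaves the law of the leader unchanged, and $(Y,a)$ obeys $\tP$.

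For $u<t$, apply Lemma~\ref{lem:follow}(ii) in round $u$ with $G=a_i(t)$. Let $x$ be the probability that $a_i(t)=1$, given the past of round $u$. By \eqref{eq:close}, the conditional probability of a slip at $u$ and a pull at $t$ is at most
\[
\min\{1,\beta_i\sqrt x\}\le\kappa_i+x/H ,
\]
where $\beta_i$ and $\kappa_i$ are evaluated at $(Y_i(u),a_i(u))$. Together with Lemma~\ref{lem:follow}(i), this gives for $t>R$
\[
\Pr\bigl(a_i(t)=1,\ Y_i(t)\ne U_i(t)\bigr)\le2^{-\ell}+\sum_{u=t-R}^{t-1}\Bigl(\E\,\kappa_i(Y_i(u),a_i(u))+\frac{q_i}H\Bigr).
\]
The gains $a_iw_i(U_i)$ and $a_iw_i(Y_i)$ differ only on this event, and by at most $6\tau$. Time averaging $(Y,a)$ now gives a plan for $\tP$ with the same schedule law and
\[
u_i-\rho_i\le\E[a_iw_i(Y_i)]+6\tau\bigl(R\,\E\,\kappa_i+Rq_i/H+2^{-\ell}\bigr).
\]
Apply Lemma~\ref{lem:base} to $\E[a_iw_i(Y_i)]$ and use $6\tau R+2\tau\le8\tau R$.
\end{proof}

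We turn to the run itself. An incomplete last episode changes the total reward of each arm, and its benchmark, by at most $H$. The bounds below absorb this, so we assume that $H$ divides $T$. Call round $t$ \emph{matched} for arm $i$ if the arm is visible and $X_i(t)=Y_i(t)$. The next lemma shows that few of the rounds that matter are unmatched.

\begin{lem}\label{lem:track}
Fix an arm $i$ in the ideal run. Let $c(t)\in[0,1]$ be a function of $(Y_i(t),a_i(t))$, where the function is fixed at the start of each episode. Put $C=\E\sum_tc(t)$. Then
\[
\E\sum_{t\text{ unmatched}}c(t)\le\frac{2RC}{H}+2R\sqrt{\Gamma C}+2S\ell H+1 .
\]
\end{lem}
\begin{proof}
Call a visible round \emph{regular} if its sample has index $j\le2n$ in its batch, and \emph{irregular} otherwise. An episode with an irregular round closes a batch of arm $i$. There are at most $2S\ell$ such episodes, and they contribute at most $2S\ell H$. By stationarity, the first $2R$ rounds of all episodes contribute at most $2RC/H$.

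Consider a round $t$ that is not among the first $2R$ of its episode. If the arm has no rejection in rounds $t-2R,\dots,t-1$, then it is visible in rounds $t-R,\dots,t$. By Lemma~\ref{lem:follow}(i), the probability that this happens and $t$ is unmatched is at most $2^{-\ell}$. These rounds contribute at most $T2^{-\ell}\le1$.

Each remaining unmatched round comes at most $2R$ rounds after a rejection in a regular round $u$ of the same episode. Let $G_u$ be the sum of $c(t)$ over the rounds $t\in(u,u+2R]$ in the episode of $u$, and let $j_u$ be the index of the sample of round $u$. By \eqref{eq:width}, Lemma~\ref{lem:follow}(ii) and the Cauchy--Schwarz inequality, the remaining rounds contribute at most
\[
\E\sum_{u\text{ regular}}\sqrt{\frac{64S\ell}{j_u}\,\E[G_u^2\mid\text{past}]}
\le\Bigl(\E\sum_{u\text{ regular}}\frac{64S\ell}{j_u}\Bigr)^{1/2}\Bigl(\E\sum_uG_u^2\Bigr)^{1/2}.
\]
The arm has at most $2S\ell$ batches, and in each $\sum_j1/j\le\ell$. So the first factor is at most $\sqrt\Gamma$. Since $G_u\le2R$ and $\sum_uG_u\le2R\sum_tc(t)$, the second is at most $2R\sqrt C$.
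\end{proof}

We can now compare what each real arm earns with what the planner expected of it. Let $\tilde u_i^e$ and $d_i^e$ refer to the plan and the model of episode $e$. Let $M_i$ be the expected number of pulls of arm $i$ in the ideal run.

\begin{lem}\label{lem:arm}
For every arm $i$, with an absolute implied constant,
\[
\E_{\mathrm{real}}\sum_{t=1}^Tr_i(X_i(t),a_i(t))\ge T\rho_i+H\,\E_{\mathrm{ideal}}\sum_e(\tilde u_i^e-d_i^e)-O\Bigl(\tau R\Bigl(\frac{M_i}H+\Gamma H\Bigr)\Bigr).
\]
\end{lem}
\begin{proof}
We first bound $C=\E_{\mathrm{ideal}}\sum_t\kappa_i(Y_i(t),a_i(t))$. A batch has at most $2n$ regular rounds. In each of them that is matched, $\kappa_i(Y_i(t),a_i(t))\le16HS\ell/n$. So matched regular rounds contribute at most $64HS^2\ell^2$ in total. Irregular rounds contribute at most $2S\ell H$. Adding the bound of Lemma~\ref{lem:track} and using $H\ge R^2\ge8R$, we get
\[
C\le\Gamma H+\frac{2RC}H+2R\sqrt{\Gamma C}\le\Gamma H+\frac C4+\Bigl(\frac C4+4R^2\Gamma\Bigr).
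\]
Hence $C\le10\Gamma H$. Theorem~\ref{thm:fair} and Lemma~\ref{lem:base} then give
\begin{equation}\label{eq:virt}
H\,\E_{\mathrm{ideal}}\sum_e(\tilde u_i^e-d_i^e)\le\E_{\mathrm{ideal}}\sum_ta_i(t)w_i(Y_i(t))+100\tau R\Gamma H+\frac{8\tau RM_i}H+4 .
\end{equation}

In the real run,
\[
\sum_ta_i(t)w_i(X_i(t))\ge\sum_ta_i(t)w_i(Y_i(t))-6\tau\sum_{t\text{ unmatched}}a_i(t).
\]
The right side is a function of the public history, of absolute value at most $9\tau T$. By Proposition~\ref{prop:ideal}(i), its means in the two runs differ by at most $18$. Lemma~\ref{lem:track} with $c(t)=a_i(t)$, and the inequality $2\sqrt{\Gamma M_i}\le M_i/H+\Gamma H$, bound the expected number of unmatched pulls in the ideal run by $3R(M_i/H+\Gamma H)$. Combine this with \eqref{eq:tele} and \eqref{eq:virt}.
\end{proof}

Summing over the arms gives our main result.

\begin{thm}\label{thm:regret}
Let $\cF$ be any fairness requirement. Run \ouralgo\ with a $\Delta$-planner and
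$H=\max\{R^2,\lceil\sqrt{KT/(N\Gamma)}\rceil\}$. Then it is fair in the sense of Theorem~\ref{thm:fair}, and
\[
\Reg(T)\le\Delta T+O\bigl(\tau^2S\ell^{5/2}\sqrt{NKT}+\tau^4S^2\ell^6N\bigr).
\]
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:opt} to fair plans for $P^*$ whose values approach $J^*$. The resulting plans for $\tP$ are fair, and their exposures sum to at most $K$. So in every episode of the ideal run, the chosen plan satisfies
\[
\sum_i(\tilde u_i^e-d_i^e)\ge J^*-\sum_i\rho_i-\Delta-\frac{14\tau RK}H-10N\tau2^{-\ell}.
\]
Sum Lemma~\ref{lem:arm} over $i$ and use $\sum_iM_i\le KT$. This gives
$\Reg(T)\le\Delta T+O(\tau R(KT/H+N\Gamma H))$. Substituting $H$, $R$ and $\Gamma$ completes the proof.
\end{proof}

Lemmas~\ref{lem:opt} and~\ref{lem:arm} hold for each arm separately, so they also cover fairness of outcomes. Let $\Phi:\mathbb R^N\to\mathbb R$ be concave, nondecreasing in each coordinate, and $1$-Lipschitz in the maximum norm. Examples are the mean, the minimum, and the smallest of several group means. Let $\Phi^*$ be the supremum of $\Phi(u_1,\dots,u_N)$ over fair plans for $P^*$.

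\begin{thm}\label{thm:welfare}
Run \ouralgo\ with $H=\max\{R^2,\lceil\sqrt{T/\Gamma}\rceil\}$ and a planner that maximizes $\Phi(\tilde u)$ over fair plans to within $\Delta$. Theorem~\ref{thm:fair} still holds, and the average rewards $\bar u_i=\frac1T\E\sum_tr_i(X_i(t),a_i(t))$ satisfy
\[
\Phi(\bar u)\ge\Phi^*-\Delta-O\bigl(\tau^2S\ell^{7/2}/\sqrt T\bigr).
\]
\end{thm}
\begin{proof}
Theorem~\ref{thm:fair} and the lemmas do not depend on which objective the planner maximizes. Put $y=\tau R(1/H+\Gamma H/T)$, and recall that $|d_i-\rho_i|\le2\tau/H$. Lemma~\ref{lem:opt} with $q_i\le1$ gives $\Phi(\tilde u^e)\ge\Phi^*-\Delta-O(y)$ in every episode. Lemma~\ref{lem:arm} with $M_i\le T$ gives $\bar u_i\ge\frac HT\E_{\mathrm{ideal}}\sum_e\tilde u_i^e-O(y)$ for every $i$. By Jensen's inequality, $\Phi(\bar u)\ge\Phi^*-\Delta-O(y)$.

With $x=\tau R\sqrt{\Gamma/T}$ we have $y=O(x+\ell x^2)$. This is $O(\ell x)$ if $x\le1$. If $x>1$, the claim follows from $\Phi^*-\Phi(\bar u)\le1$.
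\end{proof}

The rate of Theorem~\ref{thm:regret} cannot be improved in $N$, $K$ and $T$, even without any fairness constraint. The proof is a standard change of measure in the style of~\cite{acfs}.

\begin{prop}\label{prop:lower}
Let $K\le N/2$ and $T\ge N/K$, and let $\cF$ contain all laws. For every learner there is an instance with $\cS=\{0,1\}$, $r_i(s,a)=s$ and $\frac14$-non-degenerate kernels on which $\Reg(T)\ge10^{-4}\sqrt{NKT}$.
\end{prop}
\begin{proof}
Put $\alpha=K/N$, $m=\lceil40KT/N\rceil$ and $\theta=1/(20\sqrt{2m})$. Make each arm \emph{special} independently with probability $\alpha$, and \emph{ordinary} otherwise. All arms start in state $0$. The next state is $1$ with probability $\frac12+\theta$ when a special arm is pulled, and with probability $\frac12$ in all other cases.

Let $x$ and $y$ be the averages over $(i,t)$ of $\Pr(a_i(t)=1)$, given that $i$ is special and given that $i$ is ordinary. At most $KT/m$ arms are pulled more than $m$ times. So, averaged over $i$, the probability that arm $i$ is pulled that often given that it is ordinary is at most $2KT/(mN)\le\frac1{20}$. By Pinsker's inequality, the outcomes of the first $m$ pulls of a special and an ordinary arm can be coupled to agree except with probability $\theta\sqrt{2m}=\frac1{20}$. Hence $x\le y+\frac1{10}$. The budget gives $\alpha x+(1-\alpha)y\le\alpha$, so $x\le\alpha+\frac1{10}$. The expected reward of the learner is thus at most $NT/2+\theta KT(\alpha+\frac1{10})$.

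With $B$ special arms, $J^*=N/2+\theta\min\{K,B\}$. Moreover,
$\E\min\{K,B\}=K-\frac12\E|B-K|\ge K(1-\frac12\sqrt{1-\alpha})$.
For $\alpha\le\frac12$ we have $1-\alpha-\frac12\sqrt{1-\alpha}\ge0.14$. So the mean regret is at least $0.04\,\theta KT$. The claim follows from $m\le41KT/N$.
\end{proof}

\subsection{Planning in polynomial time}\label{sec:plan}
We now build a planner for non-degenerate arms. The key fact is that, once the exposure constraints are priced into the rewards, all but $O(K+\log(N/\zeta))$ arms can be left unpulled. We count arithmetic operations, square roots and random draws at unit cost.

\begin{thm}\label{thm:plan}
Consider a known $\epsilon$-non-degenerate model with rewards in $[0,B]$, where $B\ge1$, and an exposure requirement with optimal value $J^*$. For every $\zeta\in(0,1)$ one can compute a plan with exactly $K$ pulls per round, value at least $J^*-\zeta$, and exposures within $\zeta$ of the required intervals. This takes $2^{cK}(NB/\zeta)^c$ operations, where $c$ depends only on $\epsilon$.
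\end{thm}
\begin{proof}
Steps 1--3 ignore the exposure bounds and allow rewards of absolute value at most $B'$, where $B'\ge1$. They find a plan with exactly $K$ pulls per round that is optimal to within $\zeta'\in(0,1)$. Step 4 restores the bounds.

\emph{Step 1: a small MDP.} By \eqref{eq:shape} it suffices to maximize $\E\sum_ia_iw_i(Y_i)$, where now $|w_i|\le W=6\lceil1/\epsilon\rceil B'$. Let $v_i=\max_sw_i(s)$, and call arm $i$ \emph{ready} when its state attains this maximum. Order the arms so that $v_1\ge v_2\ge\cdots$, and put
\[
m=\Bigl\lceil\frac{2K}{\epsilon^2}+\frac8\epsilon\ln\frac{4KW}{\zeta'}\Bigr\rceil .
\]
If $N\le m+K$, we solve the joint MDP directly by the method of Step 3. Otherwise let $z=v_{m+1}-\zeta'/(2K)$. Consider the MDP on arms $1,\dots,m$ in which one pulls a set $A$ with $|A|\le K$ and earns
$\sum_{i\in A}w_i(x_i)+(K-|A|)z$ in state $x$.

A pull of any other arm gains at most $v_{m+1}$. So the optimal average reward $J_0$ of this MDP is at least the original optimum minus $\zeta'/2$. All its transitions have positive probability, so its optimality equation has a solution $(J_0,h_0)$. Let $\pi$ attain the maximum in that equation in every state.

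\emph{Step 2: if at least $K/\epsilon$ arms are ready in state $x$, then $|\pi(x)|=K$.} Suppose not. Then more than $K(1-\epsilon)/\epsilon$ ready arms lie outside $\pi(x)$. Run $\pi$ from $x$ at time $0$, and put $b_i=\E\sum_{k\ge1}(1-\epsilon)^ka_i(k)$. Since $\sum_ib_i\le K(1-\epsilon)/\epsilon$, some ready arm $i\notin\pi(x)$ has $b_i<1$.

Define a second run, which also pulls $i$ at time $0$. Afterwards it copies the actions of the first run, but omits arm $i$ until the two copies of that arm meet at some time $k\ge1$. These copies move independently until they meet and together afterwards. All other arms move identically in the two runs.

Given the first run, the copies are still apart at time $k$ with probability at most $(1-\epsilon)^k$. The extra pull gains $v_i-z>0$, and each omitted pull loses at most $v_i-z$. Over any number $n$ of steps, the second run therefore earns at least $(v_i-z)(1-b_i)>0$ more in expectation. The expected values of $h_0$ at time $n$ differ by an amount that tends to zero. But by the optimality equation, the first run maximizes the expected reward over $n$ steps plus the expected final value of $h_0$. This is a contradiction.

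\emph{Step 3: the plan.} Follow $\pi$, and give any unused pulls to arms $m+1,\dots,m+K$ in order. Start from the stationary law. In each round, the number of ready arms among the first $m$ stochastically dominates a $\mathrm{Bin}(m,\epsilon)$ variable, and $K/\epsilon\le\epsilon m/2$. By Step 2 and the Chernoff bound, pulls are left unused with probability at most $e^{-\epsilon m/8}\le\zeta'/(4KW)$. Each of the at most $K$ replacement pulls gains at least $z-2W$. So the plan gains at least $J_0-\zeta'/2$, and it is $\zeta'$-optimal.

To compute $\pi$, remove mass $\epsilon^m$ from all transitions into one fixed state and renormalize. This turns the optimality equation into that of an MDP with discount factor $1-\epsilon^m$. Policy iteration solves a discounted MDP in a number of operations polynomial in the numbers of states and actions and in the inverse of one minus the discount factor~\cite{ye}. The stationary law is found from one linear system for the first $m+K$ arms and one for each remaining arm. As $2\le S\le1/\epsilon$, the total cost is
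$\mathrm{poly}(N)\,\epsilon^{-O(m)}=2^{O(K)}(NB'/\zeta')^{O(1)}$.

\emph{Step 4: exposures.} Let $D=\prod_i[\underline p_i,\overline p_i]$ and $\Lambda=(NB+1)/\zeta$. For a plan $\omega$ with value $J(\omega)$ and exposures $q(\omega)$, and for $\lambda\in[-\Lambda,\Lambda]^N$, put
\[
\mathcal L(\omega,\lambda)=J(\omega)-\lambda\cdot q(\omega)+\max_{p\in D}\lambda\cdot p .
\]
Then $\min_\lambda\mathcal L(\omega,\lambda)=J(\omega)-\Lambda\,\mathrm{dist}_1(q(\omega),D)$, and $\sup_\omega\mathcal L(\omega,\lambda)\ge J^*$ for every $\lambda$. Given $\lambda$, Steps 1--3 with the rewards $r_i(s,a)-\lambda_ia$ and $\zeta'=\zeta/2$ return a plan with $\mathcal L(\omega,\lambda)\ge J^*-\zeta/2$.

Update $\lambda$ by projected online gradient descent against these plans. Over $n$ steps, its regret on convex losses is at most $\sqrt n$ times the diameter of the domain times a bound on the subgradient norms~\cite{zink}. Here this is $2\Lambda N\sqrt n$. Take $n=\lceil(4\Lambda N/\zeta)^2\rceil$, and let $\bar\omega$ be the uniform mixture of the $n$ plans. Since $\mathcal L$ is affine in $\omega$,
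\[
J(\bar\omega)-\Lambda\,\mathrm{dist}_1(q(\bar\omega),D)\ge J^*-\zeta .
\]
So $J(\bar\omega)\ge J^*-\zeta$, and the distance is at most $(NB+\zeta)/\Lambda\le\zeta$.
\end{proof}

\begin{cor}\label{cor:poly}
Fix $\epsilon>0$. For $\epsilon$-non-degenerate arms and any exposure requirement, there is a learner with regret $\tO(\sqrt{NKT}+N)$ whose pull probabilities lie within $2\delta$ of the required intervals in every round. It uses $2^{O(K)}(NT/\delta)^{O(1)}$ operations.
\end{cor}
\begin{proof}
Let $\cM$ be the set of $\epsilon$-non-degenerate kernels. A plausible member is found row by row from interval constraints. Use Theorem~\ref{thm:plan} as the planner, with $\zeta=\delta/T$ and $B=1+8\tau R$. Theorem~\ref{thm:fair} applies with the intervals widened by $\zeta$. The proof of Theorem~\ref{thm:regret} needs only that the returned plan has value at least that of every fair plan, minus $\Delta=\zeta$.
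\end{proof}

\subsection{Unknown merits}
We end with the setting of~\cite{sood}, where the fair exposures must themselves be learned. The arms have two states, are $\epsilon$-non-degenerate, and earn $r_i(s,a)=s$. Let $\mu_i$ be the stationary probability of state $1$ when arm $i$ is always pulled, minus the same probability when it is never pulled. For an $L$-Lipschitz merit function $g:[-1,1]\to[\gamma,\bar g]$ with $\gamma>0$, the fair exposures are
\[
p_i^*=Kg(\mu_i)\Big/\sum_jg(\mu_j).
\]
We assume $K\bar g\le N\gamma/2$, so that $p_i^*\le\frac12$. Regret is measured against the best plan with exposures $p^*$. Constants may depend on $\epsilon,\gamma,\bar g$ and $L$.

\begin{cor}\label{cor:merit}
For every $\alpha\in(0,1]$ there is a learner that announces exposures $p(t)$, pulls each arm with the announced probability up to $\delta$, and satisfies
\[
\E\sum_{t=1}^T\|p(t)-p^*\|_1=\tO\bigl(\sqrt{NKT/\alpha}\bigr),\qquad
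\Reg(T)=\tO\bigl(\alpha KT+\sqrt{NKT/\alpha}+N\bigr).
\]
For $T\ge N/K$ and $\alpha=(N/(KT))^{1/3}$, both are $\tO(N^{1/3}(KT)^{2/3})$.
\end{cor}
\begin{proof}
Use phases $k=0,1,\dots$ of length $2^k$. At the start of phase $k$, estimate the kernels from all past transitions, clip them to $[\epsilon,1-\epsilon]$, and announce the resulting exposures $p^k$. These lie in $[K\gamma/(N\bar g),\frac12]$. In each of the first $\lceil\alpha2^k\rceil$ rounds, draw $K$ arms by a lottery with marginals $p^k$, ignoring the states. In the rest of the phase, run a fresh copy of \ouralgo\ with exposures $p^k$ and an exact planner.

In every lottery round after round $1$, each state-action pair of each arm occurs with probability $\Omega(K/N)$, given the history before the preceding transition. Also, $\mu_i$ is Lipschitz in a non-degenerate kernel. The Chernoff and Hoeffding bounds therefore show that, with probability at least $1-1/(KT)$,
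\[
|p_i^k-p_i^*|\le x_kp_i^*\quad\text{for all }i,k,\qquad\text{where }x_k=\tO\bigl(\sqrt{N/(\alpha K2^k)}\bigr).
\]
When $\alpha K2^k/N$ is too small for concentration, this holds trivially because $p_i^k/p_i^*$ is bounded. The first claim follows from $\sum_k2^kKx_k=\tO(\sqrt{NKT/\alpha})$.

By \eqref{eq:shape}, the values of any two plans differ by at most $6\tau K$. If $x_k\le1$, then $p^k=(1-x_k)p^*+x_kp'$ for some $p'\in[0,1]^N$ with sum $K$. Mix an optimal plan for $p^*$ with a lottery for $p'$. This shows that the optimal value for $p^k$ is at least $J^*-6\tau Kx_k$, which is also true if $x_k>1$. By \eqref{eq:tele}, the lottery rounds of phase $k$ add at most $6\tau K\lceil\alpha2^k\rceil+2\tau N$ to the regret. Apply Theorem~\ref{thm:regret} to the remaining rounds and sum over $k$.
\end{proof}

\section{Conclusion/Future Work}
A learner can compete with the optimal fair policy of a restless bandit at the rate $\sqrt{NKT}$, which is the minimax rate without fairness. It can do so while meeting a given requirement on the law of its pulls from the first round. For non-degenerate arms, exposure requirements and small budgets, this takes polynomial time.

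Several questions remain. We have not shown that the dependence on $S$ and $\tau$ is optimal, and the learner must know $\tau$. For large $K$ our reduction calls the planner only once per episode, but our planner takes time exponential in $K$. We also do not claim that the trade-off in Corollary~\ref{cor:merit} is optimal. Finally, the filter relies on observing the arms, and it would be useful to extend it to arms that are seen only when pulled.

\begin{thebibliography}{99}\small
\bibitem{am} N.~Akbarzadeh and A.~Mahajan. On learning Whittle index policy for restless bandits with scalable regret. arXiv:2202.03463, 2022.
\bibitem{acfs} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1), 2002.
\bibitem{cjl} L.~Chen, R.~Jain, and H.~Luo. Learning infinite-horizon average-reward Markov decision process with constraints. \emph{ICML}, 2022.
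\bibitem{cs} E.~Chzhen and N.~Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. \emph{Ann. Statist.}, 50(4), 2022.
\bibitem{gms} S.~Guha, K.~Munagala, and P.~Shi. Approximation algorithms for restless bandit problems. \emph{J. ACM}, 58(1), 2010.
\bibitem{herlihy} C.~Herlihy, A.~Prins, A.~Srinivasan, and J.~Dickerson. Planning to fairly allocate: Probabilistic fairness in the restless bandit setting. \emph{KDD}, 2023.
\bibitem{hong} Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. \emph{NeurIPS}, 2023.
\bibitem{joa} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 11, 2010.
\bibitem{khun} K.~Khun. \emph{Algorithms for Markovian Bandits: Indexability and Learning}. PhD thesis, Universit\'e Grenoble Alpes, 2023.
\bibitem{killian} J.~Killian et al. Equitable restless multi-armed bandits: A general framework inspired by digital health. arXiv preprint, 2023.
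\bibitem{lv} D.~Li and P.~Varakantham. Efficient resource allocation with fairness constraints in restless multi-armed bandits. \emph{UAI}, 2022.
\bibitem{liu} T.~Liu, R.~Zhou, D.~Kalathil, P.~R. Kumar, and C.~Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. \emph{NeurIPS}, 2021.
\bibitem{ng} A.~Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations: Theory and application to reward shaping. \emph{ICML}, 1999.
\bibitem{ortner} R.~Ortner, D.~Ryabko, P.~Auer, and R.~Munos. Regret bounds for restless Markov bandits. \emph{ALT}, 2012.
\bibitem{pt} C.~Papadimitriou and J.~Tsitsiklis. The complexity of optimal queuing network control. \emph{Math. Oper. Res.}, 24(2), 1999.
\bibitem{patil} V.~Patil, G.~Ghalme, V.~Nair, and Y.~Narahari. Achieving fairness in the stochastic multi-armed bandit problem. \emph{JMLR}, 22, 2021.
\bibitem{renyi} A.~R\'enyi. Th\'eorie des \'el\'ements saillants d'une suite d'observations. \emph{Ann. Fac. Sci. Univ. Clermont-Ferrand}, 8, 1962.
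\bibitem{sood} A.~Sood, S.~Jain, and S.~Gujar. Fairness of exposure in online restless multi-armed bandits. \emph{AAMAS}, 2024. arXiv:2402.06348.
\bibitem{vovk} V.~Vovk. On-line confidence machines are well-calibrated. \emph{FOCS}, 2002.
\bibitem{ucw} K.~Wang, L.~Xu, A.~Taneja, and M.~Tambe. Optimistic Whittle index policy: Online learning for restless bandits. \emph{AAAI}, 2023.
\bibitem{wbsj} L.~Wang, Y.~Bai, W.~Sun, and T.~Joachims. Fairness of exposure in stochastic bandits. \emph{ICML}, 2021.
\bibitem{wxl} S.~Wang, G.~Xiong, and J.~Li. Online restless multi-armed bandits with long-term fairness constraints. \emph{AAAI}, 2024. arXiv:2312.10303.
\bibitem{ww} R.~Weber and G.~Weiss. On an index policy for restless bandits. \emph{J. Appl. Probab.}, 27(3), 1990.
\bibitem{whittle} P.~Whittle. Restless bandits: Activity allocation in a changing world. \emph{J. Appl. Probab.}, 25A, 1988.
\bibitem{wu} T.~Wu, M.~Zurek, W.~Wang, and Q.~Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.
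\bibitem{xt} Z.~Xu and A.~Tewari. Reinforcement learning in factored MDPs: Oracle-efficient algorithms and tighter regret bounds for the non-episodic setting. \emph{NeurIPS}, 2020. arXiv:2002.02302.
\bibitem{ye} Y.~Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Math. Oper. Res.}, 36(4), 2011.
\bibitem{ybl} K.~Yu, S.~Bae, and D.~Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.
\bibitem{zhw} X.~Zhang, Y.~Hong, and W.~Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. \emph{NeurIPS}, 2025.
\bibitem{zink} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
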